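# The Race Is Not to the Swift\*: Simultaneous Actions in Timed Games Under Delayed Control

Claude

*Autonomous unpublished manuscript*

\* Ecclesiastes 9:11.

**Abstract.** In the timed games under delayed control of Larsen and Zimmermann, an adversary orders the actions scheduled for the same instant, and the controller sees this order at once. We study reachability games in which nothing else happens: the controller requests one burst of actions through a finite-state scheduler, and a finite-state plant executes the burst one time unit later.

These games are undecidable, even with two actions and a scheduler that permits everything. We then classify plants by their transition monoids, with the scheduler and the alphabet as part of the input. A variety of finite monoids yields decidable games if and only if it satisfies $eyeze=eyze$ for idempotent $e$. For the largest such variety, the problem is complete for hyper-Ackermannian time.

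## 1 Introduction

Larsen and Zimmermann [13] recently introduced timed games in which the controller schedules actions for later execution. They proved that these games are undecidable in general, and decidable when the number of pending actions is bounded.

Any such model has to say what happens when several actions fall due together. Their rule is that a new action is inserted at an uncontrollable place among the pending actions with the same timestamp. Since the schedule is part of the state, the controller learns the result before making its next request. Their undecidability proof avoids this rule: its only clock keeps timestamps apart. It relies instead on rescheduling executed actions, and it spends one time unit on each simulated instruction.

We ask what the tie-breaking rule does on its own. *If all actions are requested at one instant and none is rescheduled, can we decide whether the controller can force a good execution order? For which plants?* Several lines of work bear on this question.

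- *Delayed control.* Chen et al. [7] solve discrete safety games under bounded delay, including out-of-order delivery, and Fränzle et al. [9] relate games under delayed control to delay games. The bound on the delay keeps these games finite.

- *Bounded time and bounded feedback.* Bounding time makes many verification problems for timed automata decidable [14]. Bounding the number of context switches has a similar effect on timed processes with queues [1]. Both results suggest that a single burst should be harmless.

- *Building words by insertion.* Insertion grammars with contexts simulate Turing machines by marking symbols instead of deleting them [16], an idea that we reuse. In the online Thue game [11], one player picks a position and the other then picks a letter. Our players choose in the opposite order. Amarilli and Paperman [3] study, partly by algebraic means, the offline problem of arranging letters into a word of a regular language.

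- *Well-quasi-orders.* Our algorithm follows the usual scheme for well-structured systems and monotonic games [2,8]. Well-quasi-orders on words derived from morphisms into finite monoids go back at least to Bucher et al. [5]. We need a relation of this kind that also survives insertions at arbitrary positions.

For an illustration, suppose that a plant works correctly exactly on the execution orders $ab$, $aba$, and $baa$. No fixed collection of requests is safe, since $a,b$ may be executed as $ba$, and $a,a,b$ as $aab$. Yet the controller wins. It requests $a$ and then $b$, and stops if the schedule reads $ab$. If the schedule reads $ba$, it requests another $a$, and every place for that letter gives a correct order.

We call games of this form *races* and prove three results. First, races are undecidable, even with two actions and no restriction on the requests. Timed games under delayed control are therefore undecidable within two time units, for deterministic automata that have no uncontrollable actions and ignore all scheduling actions.

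Second, we determine which varieties of plants have decidable races when a finite-state scheduler is part of the input. The answer is a single identity. Informally, the plant must be unable to tell whether an idempotent operation was performed *between* two others, provided that it was also performed before and after them. The identity holds for plants whose actions commute and for plants whose actions are reversible. Every monoid that violates it leads to undecidability.

Third, races whose plants satisfy the identity are complete for hyper-Ackermannian time. In particular, they admit no primitive recursive algorithm.

## 2 Preliminaries

### 2.1 Words, Automata, and Monoids

We write $\mathrm{alph}(w)$ for the set of letters of a word $w$, and $|w|_a$ for the number of occurrences of $a$ in $w$. A *subword* is obtained by deleting letters, whereas a *factor* is contiguous. Finite automata are deterministic and complete, and $q\cdot w$ is the state reached from $q$ on $w$. The *transition monoid* consists of the maps $q\mapsto q\cdot w$. A *variety* is a class of finite monoids closed under finite products, submonoids, and quotients.

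An element $e$ is *idempotent* if $ee=e$. We call a finite monoid $M$ *gap-blind* if

$$eyeze=eyze\qquad\text{for all } y,z\in M \text{ and all idempotent } e\in M. \tag{1}$$

The gap-blind monoids form a variety.

**Example 1.** Groups are gap-blind, as their only idempotent is $1$. So are commutative monoids. The four-state automaton that looks for the subword $bac$ has a monoid that is not gap-blind: the letter $a$ acts idempotently, $abaca$ is accepted, and $abca$ is rejected.

The class HAck, or $\mathbf F_{\omega^\omega}$, contains the problems solvable in time $F_{\omega^\omega}(f(n))$, where $F_{\omega^\omega}$ is the fast-growing function of index $\omega^\omega$ and $f$ is multiply recursive. An exponential overhead in the running time does not change this class [17].

### 2.2 Timed Games under Delayed Control

We recall what we need from [13]. A game consists of a timed automaton, a finite set $T\subseteq\mathbb N$ of delays, and a set of target locations. Edges are labeled by uncontrollable actions, control actions $a$, or scheduling actions $\mathsf{schd}(a,t)$ with $t\in T$. Every control action must be enabled everywhere.

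A state consists of a location, a clock valuation, and a *schedule*, which is a list of pairs $(a,t)$ sorted by $t$. Timestamps decrease as time passes, and the first action is executed when its timestamp is zero. An edge labeled $\mathsf{schd}(a,t)$ inserts $(a,t)$ at an uncontrollable position that keeps the list sorted.

A strategy sees the run so far, including the schedules, and either waits or picks a scheduling action. It *satisfies reachability* if all its maximal outcomes visit a target. As usual, a strategy cannot win by blocking time or by idling forever.

## 3 Races

In this section, we isolate the tie-breaking rule. As in the production system of [13], a game is the product of a scheduler and a plant.

A *race* $\mathcal R=(\mathcal S,\mathcal P,W)$ consists of two finite automata over an alphabet $\Sigma$ and a set $W$ of pairs of their states. The *scheduler* $\mathcal S$ has initial state $s_0$, and the *plant* $\mathcal P$ has initial state $p_0$. For a state $s$ of $\mathcal S$, let

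$$L_s=\{w\in\Sigma^* \mid (s,p_0\cdot w)\in W\}.$$

Play starts in the position $(s_0,\varepsilon)$. In a position $(s,w)$, the controller has two options:

- It may *stop*. It then wins if and only if $w\in L_s$.
- It may *request* a letter $a$. The environment then picks a factorization $w=uv$, and play continues from $(s\cdot a,\,uav)$.

The controller loses infinite plays. Thus, the scheduler reads the letters in the order of request, and the plant reads them in the order of execution. To *solve* a race is to decide whether the controller has a winning strategy. A race is *unrestricted* if its scheduler has one state, and *gap-blind* if the transition monoid of its plant is gap-blind.

A race defines a timed game under delayed control $\mathcal D_{\mathcal R}$. It has control actions $\Sigma$, no uncontrollable actions, $T=\{1\}$, and one clock $x$, which is never reset. Its locations are the pairs $(s,p)$ and two sinks, the target $\mathsf{Succ}$ and $\mathsf{Err}$. For each $a\in\Sigma$, the following edges leave $(s,p)$.

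| Action | Guard | Successor |
|---|---|---|
| $\mathsf{schd}(a,1)$ | $x=0$ | $(s\cdot a,p)$ |
| $\mathsf{schd}(a,1)$ | $x>0$ | $(s,p)$ |
| $a$ | $x\le 1$ | $(s,p\cdot a)$ |
| $a$ | $x>1$ | $\mathsf{Succ}$ if $(s,p)\in W$, otherwise $\mathsf{Err}$ |

**Lemma 1.** *The controller wins $\mathcal R$ if and only if some strategy satisfies reachability in $\mathcal D_{\mathcal R}$. In that case, some strategy reaches the target within two time units.*

*Proof.* At time $0$, all timestamps equal $1$, so a scheduling step is exactly a request and its answer. Suppose that time starts to pass in the position $(s,w)$. Actions scheduled later are placed behind $w$ and fall due after time $1$. The execution of $w$ at time $1$ leads to $(s,p_0\cdot w)$, and the next execution leads to $\mathsf{Succ}$ if and only if $w\in L_s$. The controller can cause this execution by scheduling one action at time $1/2$. ∎

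**Remark 1.** Other natural tie-breaking rules make all races decidable. If ties are resolved in the order of request, the problem is reachability of $W$ in $\mathcal S\times\mathcal P$. If they are resolved only at execution, the controller wins if and only if, for some $s$, some vector of letter counts belongs to a word leading to $s$ and to no word outside $L_s$. This is decidable by Parikh's theorem and the effective closure properties of semilinear sets [10,15].

Our main result is the following classification.

**Theorem 1.** *Let $\mathbf V$ be a variety. Consider the races, with arbitrary alphabets and schedulers, whose plants have transition monoids in $\mathbf V$. There is an algorithm solving all of them if and only if every monoid in $\mathbf V$ is gap-blind.*

Section 4 proves necessity (Theorem 2) and treats unrestricted races. Section 5 proves sufficiency (Theorem 4), and Section 6 gives the matching lower bound.

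## 4 Undecidability for Plants that See Gaps

In this section, we make the environment simulate a machine. The difficulty is that the plant sees only the final word, and not which letter was inserted last. We use the controller's freedom to stop at any moment to check every intermediate word.

A *script* is an ultimately periodic sequence $(r_n,K_n)_{n\ge1}$ of nonempty words $r_n$, called *batches*, and regular languages $K_n$. A *chain* is an infinite sequence $w_0=\varepsilon,w_1,w_2,\dots$ in which each $w_n$ with $n\ge1$ belongs to $K_n$ and arises from $w_{n-1}$ by inserting the letters of $r_n$ at arbitrary positions.

A script defines a race. The scheduler follows the word $r_1r_2\cdots$ and enters a sink on any deviation. At the end of batch $n$, the language $L_s$ is the complement of $K_n$. In all other states it is empty. If there is a chain, the environment wins by following it. Otherwise, the controller requests $r_1r_2\cdots$ and stops at the first violation. So the controller wins if and only if there is no chain.

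A *queue machine* has a finite set $Q$ of states, a finite alphabet $\Gamma$ containing a blank $\square$, and a set

$$\Theta\subseteq Q\times(\Gamma\cup\{\varepsilon\})\times\Gamma\times Q$$

of transitions. The transition $(q,\alpha,\gamma,q')$ leads from the configuration $(q,\alpha v)$ to $(q',v\gamma)$. The machine *terminates* if it has no infinite run from its initial configuration $(q_0,\square\square)$. Every step writes one symbol and reads at most one. This suffices for the standard simulation of a Turing machine, which rotates a tape that never shrinks.

**Proposition 1 (cf. [4]).** *Termination of queue machines is undecidable.*

Call a language *simple* if it is a finite union of products $X_0\cdots X_R$, where each $X_i$ is $A^*$ for a set $A$ of letters or $a^+$ for a letter $a$. Membership of a word $u$ in such an $X_i$ depends only on $\mathrm{alph}(u)$.

**Lemma 2.** *From a queue machine, one can compute a script with simple languages that has a chain if and only if the machine does not terminate.*

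*Proof.* A *record* is a triple $(\alpha,\gamma,q)$, which lists what a step reads, what it writes, and the state it enters. Let $\rho_0=(\varepsilon,\square,q_0)$. A record $(\alpha,\gamma,q')$ *may follow* a record with state $q$ if $(q,\alpha,\gamma,q')\in\Theta$.

Choose $k\ge 2$ such that $k!$ is at least the number of records. Take disjoint sets $D_0,D_1$ of $k$ *data letters* each, and two *pointers* $c_0,c_1$. Let $D=D_0\cup D_1$ and $\Sigma=D\cup\{c_0,c_1\}$. For $j\in\{0,1\}$, assign to the records $\rho$ pairwise distinct orderings $[\rho]_j$ of $D_j$, called *blocks of color $j$*. Write $\mathrm{st}(a_1\cdots a_m)=a_1^+\cdots a_m^+$.

Let $r_1=c_1[\rho_0]_0[\rho_0]_1$ and $K_1=\mathrm{st}(r_1)$. For $n\ge2$, put $j=n\bmod 2$ and $j'=1-j$. The batch $r_n$ lists each letter of $D_j\cup\{c_j\}$ once, and $K_n$ is the union of the languages

$$\Sigma^*\ \mathrm{st}(c_{j'}\,\beta\,c_j)\ D^*\ \mathrm{st}([\rho]_{j'}[\rho']_j). \tag{2}$$

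The union ranges over all $\rho,\rho',\beta$ such that $\rho'=(\alpha,\gamma,q')$ may follow $\rho$, and either $\alpha=\beta=\varepsilon$ or $\beta$ is a block whose record writes $\alpha$.

A word *encodes* the configuration $(q,v)$ *at stage $n$* if no two adjacent letters are equal and it has the form

$$u\,c_{n\bmod 2}\,\beta_1\cdots\beta_m\qquad(m\ge2),$$

where the $\beta_i$ are blocks whose written symbols spell $v$, and $\beta_m$ has color $n\bmod 2$ and state $q$. The only choice for $w_1$ is $r_1$, which encodes the initial configuration.

Let $w$ encode a configuration at stage $n-1$, and let $w'$ arise from $w$ by inserting $r_n$ and match (2). The word $w$ ends in a letter of $D_{j'}$, and no such letter has been inserted. By (2), all letters of $D_j$ occur behind this letter in $w'$. Hence the new data letters have been appended, and they form $[\rho']_j$. Likewise, the last pointer of $w$ is the last $c_{j'}$ of $w'$, so the $c_j$ behind it is the new pointer.

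It follows that $w'$ has no equal adjacent letters, so no letter is repeated in the two $\mathrm{st}$-parts of (2). All blocks have length $k$. Therefore $[\rho]_{j'}=\beta_m$, and $\beta$ is either empty or equal to $\beta_1$. Thus, $w'$ encodes a successor configuration at stage $n$.

Conversely, given an enabled transition, append the block of its record. Put $c_j$ directly behind $\beta_1$ if the transition reads, and directly behind the last pointer otherwise. As $m\ge2$, the result matches (2). Hence chains exist if and only if infinite runs do. ∎

Next, we show that any violation of (1) lets a plant check membership in a simple language, provided that the environment supplies the factorization.

**Theorem 2.** *Let $M$ be a finite monoid that is not gap-blind. No algorithm solves all races whose plants have transition monoids that embed in finite powers of $M$.*

*Proof.* Fix $y,z$ and an idempotent $e$ with $eyze\ne eyeze$. Then $ey\ne eye$ and $ze\ne eze$, as either equality would imply $eyze=eyeze$.

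Let $a,m,m'$ be distinct letters, and let $w$ contain each of $m,m'$ exactly once. Consider the following morphisms $h$ into $M$, which map all unmentioned letters to $1$.

- Let $a\mapsto e$ and $m\mapsto y$. Then $e\,h(w)$ is $eye$ if $a$ occurs after $m$, and $ey$ otherwise.
- Let $a\mapsto e$ and $m\mapsto z$. Then $h(w)\,e$ is $eze$ if $a$ occurs before $m$, and $ze$ otherwise.
- Let $a\mapsto e$, $m\mapsto y$, and $m'\mapsto z$, and suppose that $m$ precedes $m'$. Then $e\,h(w)\,e$ is $eyeze$ if $a$ occurs between them, and $eyze$ otherwise.

Take a script from Lemma 2. After padding with $\emptyset^*=\{\varepsilon\}$, all products in its languages have the form $X_0\cdots X_R$ for the same $R\ge1$. Add fresh *markers* $m_1,\dots,m_R$ to the alphabet. The plant evaluates all morphisms of the three kinds in parallel. Its states form a power of $M$, on which letters act by right multiplication, so its transition monoid embeds in that power.

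Suppose that a word contains each marker once. By the first kind of morphism, the plant's state determines whether the word has the form $u_0m_1u_1\cdots m_Ru_R$. If so, the three kinds together determine every set $\mathrm{alph}(u_i)$. Hence the state determines whether the word *certifies* $K_n$, meaning that it has this form and that $u_i\in X_i$ for all $i$, for one of the products of $K_n$.

The scheduler follows the script. At the end of any batch $n$, it also permits the final requests $m_1\cdots m_R$. After these, stopping wins if and only if the word does not certify $K_n$. Stopping anywhere else loses.

The environment can place the markers so as to certify $K_n$ exactly if the current word belongs to $K_n$. So the controller wins if and only if there is no chain, that is, if and only if the machine terminates. ∎

In this construction, the controller's only decision is when to call for the markers. For general plants, we can instead dispense with the scheduler.

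**Theorem 3.** *Solving unrestricted races over a two-letter alphabet is undecidable.*

*Proof.* We transform a script from Lemma 2 in two steps.

*Two letters.* Split all batches into single letters, using the language $\Sigma^*$ at the new intermediate stages. Identify the letters with positive integers. Let $\kappa(i)=baba^i$, extended to a morphism, and let $C=\kappa(\Sigma)$. Replace each pair $(i,K)$ by the three pairs

$$(bb,\ C^*bb\,C^*),\qquad(a^i,\ C^*bba^iC^*),\qquad(a,\ \kappa(K)).$$

We claim that these lead from $\kappa(w)$ exactly to the words $\kappa(w')$, where $w'\in K$ arises from $w$ by inserting $i$. All these words can clearly be reached.

For the converse, let $u\,bb\,v$ with $u,v\in C^*$ be the result of the first batch. It contains $bbb$ or ends in $bb$, whereas $\kappa(w)$ neither contains $bb$ nor ends in $b$. So both new letters lie in this run of $b$'s, and $uv=\kappa(w)$.

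Now list, for each $b$, the number of $a$'s directly behind it. This list has exactly two zeros, one at an odd index and one at the next index. The second batch can only increase entries. Its result has a zero at an odd index, followed by $i$. This accounts for all $i$ new letters, so the result is $u\,bba^i\,v$. The third batch must remove the remaining zero, which gives $u\,\kappa(i)\,v$. This proves the claim.

Let $H$ be the set of words that neither begin with $a$ nor end in $bbb$. It contains the three languages above, and also the words $u\,b\,v$ and $u\,bba^t\,v$ passed on the way. Split the batches into single letters again, now using $H$ at the intermediate stages. We obtain a script $(r_n,K_n)$ with $r_n\in\{a,b\}$ and $K_n\subseteq H$, in which both letters occur infinitely often. It has a chain if and only if the original script does. Put $K_0=\{\varepsilon\}$.

*No scheduler.* Define

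$$\mathrm{dev}(w)=|w|_a-|r_1\cdots r_{|w|}|_a,\qquad E=aa\{a,b\}^*\cup\{a,b\}^*bbbb.$$

Consider the unrestricted race in which stopping wins on

$$L=\{w \mid w\notin E,\ \ \mathrm{dev}(w)\equiv0 \pmod{10},\ \ w\notin K_{|w|}\}.$$

This language is effectively regular, because the script is ultimately periodic.

Suppose that there is no chain. The controller requests $r_1r_2\cdots$ until the current word $w_n$ is outside $K_n$ for the first time. One insertion into $w_{n-1}\in H$ cannot produce a word of $E$. As $\mathrm{dev}(w_n)=0$, we have $w_n\in L$.

Suppose that $(w_n)$ is a chain, and fix positions for its insertions. They define a linear order on the indices $1,2,\dots$ such that listing $r_1,\dots,r_n$ in this order gives $w_n$. The environment assigns to the $t$-th requested $a$ the index of the $t$-th $a$ of the script, treats $b$ likewise, and inserts according to the linear order. It does so until $|\mathrm{dev}|$ reaches $5$. Up to that moment, $\mathrm{dev}(w)\equiv0 \pmod{10}$ implies $\mathrm{dev}(w)=0$. The assigned indices are then exactly $1,\dots,|w|$, so $w=w_{|w|}\notin L$.

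Once $|\mathrm{dev}|$ has reached $5$, the environment puts every $a$ at the front and every $b$ at the end. A request changes $\mathrm{dev}$ by at most one, so the next four words have $1\le|\mathrm{dev}|\le9$. Any five requests include two $a$'s or four $b$'s, so all later words are in $E$. Thus, $L$ is never reached. ∎

Two letters are necessary, since a plant over one letter has a commutative monoid and falls under Theorem 4 below. Lemma 1 now gives the following consequence.

**Corollary 1.** *The existence of a strategy satisfying reachability is undecidable for deterministic timed games under delayed control with one clock, two control actions, no uncontrollable actions, and $T=\{1\}$, in which all scheduling edges are self-loops without resets. This remains true if the target must be reached within two time units.*

## 5 Decidability for Gap-Blind Plants

We now show that (1) suffices for decidability. The idea is that a long schedule contains factors that the plant will never notice, whatever is inserted around them later. Such factors only give the environment more places to choose from. A controller that wins as quickly as possible therefore never returns to an earlier position padded with such factors.

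Fix a gap-blind race. Let $M$ be the transition monoid of its plant, and let $h\colon\Sigma^*\to M$ be the associated morphism. For an idempotent $e$, the set $eMe$ is a monoid with identity $e$. Equation (1) says precisely that

$$\varphi_e\colon M\to eMe,\qquad y\mapsto eye$$

is a morphism. Let $G_e$ be the group of invertible elements of $eMe$. In a finite monoid, all factors of an invertible product are invertible. Since $\varphi_e(e)=e$, we obtain

$$h(w)=e \text{ and } a\in\mathrm{alph}(w)\quad\Longrightarrow\quad\varphi_e(h(a))\in G_e. \tag{3}$$

Let $G$ be the product of the groups $G_e$ over all idempotents $e$. Define a morphism $g\colon\Sigma^*\to G$ as follows: the $e$-component of $g(a)$ is $\varphi_e(h(a))$ if this element lies in $G_e$, and $e$ otherwise.

Let $N=3\cdot|M|!$. For each nonempty $A\subseteq\Sigma$, fix a word $\pi_A$ listing its letters. A word is *$A$-rich* if it has $\pi_A^N$ as a subword. Insertions preserve richness.

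**Lemma 3.** *Let $t$ be a nonempty word with $g(t)=1$, and let $u$ and $v$ be $\mathrm{alph}(t)$-rich. Then $h(utv)=h(uv)$.*

*Proof.* Let $d$ be the idempotent positive power of $h(t)$. By (3), the $d$-component of $g(t)$ is $\varphi_d(h(t))$. Hence $\varphi_d(h(t))=d$.

Cut $u$ into $N$ factors, each containing all letters of $t$. Color each pair of the $N+1$ cut points by the $h$-value of the factor between them. By the standard Ramsey bound, there is a monochromatic triangle. Its color $f$ is idempotent and is the value of a factor of $u$ that contains all letters of $t$. By (3), $\varphi_f(d)$ is invertible in $fMf$. It is also idempotent, so it equals $f$. That is, $f=fdf$.

Consequently, $h(u)=y_1dy_2$ for some $y_1,y_2\in M$. By the same argument, $h(v)=z_1dz_2$ for some $z_1,z_2\in M$. As $\varphi_d$ is a morphism,

$$h(utv)=y_1\,\varphi_d(y_2)\,\varphi_d(h(t))\,\varphi_d(z_1)\,z_2=y_1\,\varphi_d(y_2z_1)\,z_2=h(uv).\qquad∎$$

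Write $u\preceq v$ if there are factorizations

$$u=u_0u_1\cdots u_m,\qquad v=u_0t_1u_1\cdots t_mu_m\qquad(m\ge0)$$

such that, for each $i$, the word $t_i$ is nonempty, $g(t_i)=1$, and both $u_0\cdots u_{i-1}$ and $u_i\cdots u_m$ are $\mathrm{alph}(t_i)$-rich.

The *rank* of a position is the least $n$ such that the controller can force a win from it with at most $n$ further requests, or $\infty$ if there is no such $n$. Every request has finitely many answers. So, by König's lemma, the winning positions are exactly those of finite rank.

**Lemma 4.** *If $u\preceq v$, then the rank of $(s,u)$ is at most the rank of $(s,v)$.*

*Proof.* We use induction on the rank $n$ of $(s,v)$, which we may assume to be finite. Deleting the $t_i$ one at a time with Lemma 3 shows $h(u)=h(v)$. This settles the case $n=0$.

For $n>0$, let $a$ be an optimal request at $(s,v)$, and make the same request at $(s,u)$. Any answer $u'$ inserts $a$ into some $u_i$. The same insertion into $v$ yields an answer $v'$, and $u'\preceq v'$ because richness is preserved. The rank of $(s\cdot a,v')$ is less than $n$. By induction, so is the rank of $(s\cdot a,u')$. ∎

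To bound ranks, we relate $\preceq$ to the subword order. Given a word $w$, do the following for every nonempty $A\subseteq\Sigma$. Scan $w$ from the left, match as much of $\pi_A^N$ as possible greedily, and *mark* the matched positions. Then do the same from the right, matching $\pi_A^N$ backwards. In total, at most $2^{|\Sigma|+1}|\Sigma|N$ positions are marked.

The word $\mathrm{code}(s,w)$ begins with a header letter that holds $s$, $g(w)$, and the number of marked positions. It continues with one letter for each position of $w$. This letter holds the letter of $w$ at that position, the $g$-value of the prefix ending there, and a bit saying whether the position is marked. Headers are distinct from all other letters.

**Lemma 5.** *If $\mathrm{code}(s,u)$ is a subword of $\mathrm{code}(s',v)$, then $s=s'$ and $u\preceq v$.*

*Proof.* The headers must agree, so $s=s'$ and $g(u)=g(v)$. The rest of the embedding maps $u$ into $v$ and preserves letters, prefix values, and marks. The numbers of marks agree, so its image contains every marked position of $v$.

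Let $t$ be a maximal nonempty factor of $v$ outside the image. The prefixes of $v$ ending just before and just after $t$ both have the $g$-value of the corresponding prefix of $u$. For the latter prefix, this follows by canceling the next letter in $G$, or from $g(u)=g(v)$ if $t$ is a suffix. Hence $g(t)=1$.

Let $A=\mathrm{alph}(t)$. If the left scan for $A$ were unfinished on reaching $t$, it would mark a position of $t$. So the marked positions before $t$ contain $\pi_A^N$ as a subword, and by symmetry so do those after $t$. These positions lie in the image. Thus, the corresponding prefix and suffix of $u$ are $A$-rich. ∎

We use the following quantitative form of Higman's lemma [12].

**Proposition 2 ([18], see also [17]).** *There is a primitive recursive function $f$ with the following property. If $v_0,\dots,v_n$ are words over $p$ letters with $|v_i|\le i+1$, and none is a subword of a later one, then $n\le F_{\omega^\omega}(f(p))$.*

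**Theorem 4.** *Solving gap-blind races is in* HAck.

*Proof.* Suppose that the initial position has finite rank $n$. Optimal requests and worst-case answers give a play $(s_0,w_0),\dots,(s_n,w_n)$ in which $(s_i,w_i)$ has rank $n-i$. By Lemmas 4 and 5, no word $\mathrm{code}(s_i,w_i)$ is a subword of a later one.

The $i$-th code has length $i+1$, and the size $p$ of the code alphabet is elementary in the size of the race. Hence $n\le F_{\omega^\omega}(f(p))$. It suffices to search the game tree to this depth. ∎

**Remark 2.** Larsen and Zimmermann observe that, in general, no method for computing a sufficient bound on the size of schedules can be complete. For gap-blind races, the proof above always supplies one: $F_{\omega^\omega}(f(p))+1$ pending actions suffice in $\mathcal D_{\mathcal R}$. For any variety containing a monoid that is not gap-blind, Theorem 2 rules out a computable bound.

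**Example 2.** Consider plants that record exactly which subwords of length at most $k$ have been executed. For $k\le2$, their races are decidable, since the words $tutvt$ and $tuvt$ always have the same subwords of length at most two. For $k\ge3$, they are undecidable, since the proof of Theorem 2 only tests for the subwords $ma$, $am$, and $mam'$.

## 6 Lossy Queue Machines are Gap-Blind Races

In this section, we show that Theorem 4 is optimal. A gap-blind plant cannot check that the pointer in Lemma 2 advances by only one block. It can still find out what is written where the pointer lands, and the skipped blocks then behave like lost messages.

In a *lossy* run of a queue machine, arbitrary symbols may vanish from the queue between steps. For the existence of infinite runs, it suffices to lose symbols at the front of the queue immediately before a read.

**Proposition 3 ([6], see also [17]).** *Deciding whether a finite-state machine with one lossy FIFO channel has only finite runs from a given configuration is* HAck-*complete.*

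We bring such a machine into the form used in Section 4. Let it first write its initial channel contents. With a fresh symbol $\#$, follow every write by a write of $\#$, and every read by a read of $\#$. Finally, let each step that writes nothing write a fresh blank $\square$. Superfluous symbols can be lost, so termination is unaffected. We may therefore assume:

(∗) Reading steps write $\square$, the symbol $\square$ is never read, and successive reads in a run read different symbols.

Identify the records with $\mathbb Z_k$, where $k$ is their number, so that $\rho_0=0$. We use data letters $a_j,b_j$ of color $j$ and pointers $c_j$, for $j\in\{0,1\}$. A block of color $j$ is now a word

$$\langle i\rangle_j=a_j^{\,i}\,b_j\,a_j^{\,k-1-i}\qquad(0\le i<k).$$

Let the letters permute $\mathbb Z_k\times\mathbb Z_k$ as follows:

$$a_j\colon(i,\rho)\mapsto(i+1,\rho),\qquad b_j\colon(i,\rho)\mapsto(i+1,\rho+i),\qquad c_j\colon(i,\rho)\mapsto(i,\rho).$$

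Write $(\mathrm{ph}(u),\mathrm{rec}(u))$ for the image of $(0,0)$ under the word $u$. In a sequence of blocks, $\mathrm{ph}$ is zero exactly at the block boundaries, and $\langle i\rangle_j$ adds $i$ to $\mathrm{rec}$. The *record of a block* in such a sequence is the value of $\mathrm{rec}$ at its end. Any record can be produced by appending a suitable block.

Let $r_1=c_1\langle0\rangle_0\langle0\rangle_1$ and $K_1=\{r_1\}$. For $n\ge2$, put $j=n\bmod2$, $j'=1-j$, and $r_n=a_j^{k-1}b_jc_j$. Given a word $w$, let $u$, $u'$, and $v$ be its prefixes ending in the last $c_j$, the last $c_{j'}$, and the last data letter of color $j'$, respectively. Then $w\in K_n$ if these prefixes exist and the following conditions hold.

1. The last $k+1$ data letters are one of color $j'$ followed by $k$ of color $j$.
2. The prefix $u$ is longer than $u'$, and $\mathrm{ph}(u)=0$.
3. The record $\mathrm{rec}(w)=(\alpha,\gamma,q')$ may follow $\mathrm{rec}(v)$.
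4. If $\alpha\ne\varepsilon$, then $\mathrm{rec}(u)$ writes $\alpha$ and differs from $\mathrm{rec}(u')$.

**Lemma 6.** *This script has a chain if and only if the machine has an infinite lossy run.*

*Proof.* Along a chain, we maintain the following invariant. The data letters of $w_n$ form blocks, the last of which has color $n\bmod2$. The last pointer is $c_{n\bmod2}$ and lies at a block boundary. Such a word encodes the configuration whose state is that of the last record, and whose queue consists of the symbols written by the blocks behind the last pointer. The word $w_1$ encodes the initial configuration.

Consider stage $n\ge2$. By Condition 1, all new data letters lie behind the old ones, so they form a new block. By Condition 2, the new pointer lies at a block boundary behind the old pointer. By Condition 3, the new record belongs to a transition from the current state.

If this transition does not read, we regard the blocks between the two pointers as lost. If it reads $\alpha$, then by Condition 4 at least one block lies between the pointers, and the last such block writes $\alpha$. By (∗), this is not the new block. So the machine can lose the earlier symbols and read $\alpha$. In both cases, we obtain a lossy step.

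Conversely, take an infinite run with losses only at the front and immediately before reads. For each step, append a block producing its record. Put the new pointer directly behind the block being read, or directly behind the old pointer if nothing is read. Conditions 1–3 hold. The record $\mathrm{rec}(u')$ writes the previously read symbol, or $\square$ if there is none. So Condition 4 follows from (∗). ∎

**Lemma 7.** *All languages $K_n$ are recognized by one morphism into a gap-blind monoid, which is computable in elementary time.*

*Proof.* Call a position of a word *recent* if it is among the last $k+1$ occurrences of its letter. The *profile* of a word consists of the permutation it induces and a list with one entry for each recent position, from left to right. An entry holds the letter and the permutation induced by the prefix ending there.

The profiles of two words determine the profile of their concatenation. So profiles form a finite monoid, computable in elementary time. They determine Conditions 1–4. They also determine membership in $K_1$, as each letter occurs at most $k$ times in $r_1$.

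Let the word $t$ have an idempotent profile. Then $t$ induces the identity permutation and has the same profile as $t^{k+1}$. In the word $t^{k+1}\,u\,t\,v\,t^{k+1}$, the middle $t$ contains no recent position. Deleting it changes neither the set of recent positions nor any of the recorded permutations. This proves (1). ∎

Use this monoid, acting on itself by right multiplication, as the plant in the race of the script. By Lemma 6, the controller wins if and only if all lossy runs are finite. Together with Proposition 3 and Theorem 4, this gives our last result.

**Theorem 5.** *Solving gap-blind races is* HAck-*complete. Hardness holds over an alphabet of six letters, and for schedulers that leave the controller no decision except when to stop.*

## 7 Conclusion

The tie-breaking rule of timed games under delayed control is by itself a source of undecidability. One burst over two actions suffices, with no rescheduling and within two time units. The same games are decidable if ties are resolved in the order of request or only at execution.

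With arbitrary finite-state schedulers, the varieties of plants that have decidable races are exactly those satisfying $eyeze=eyze$. For these, a sufficient bound on the schedule is computable, and the largest of them gives a HAck-complete problem.

Two questions remain open. The proof of Theorem 2 uses the scheduler, so unrestricted races may be decidable for more varieties. Also, Theorem 4 covers plants whose actions are all permutations, but our lower bound does not, and we do not know the complexity of that case.
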